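\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,hyperref}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\off}{\textup{off}}
\newcommand{\diag}{\textup{diag}}

\begin{document}

\title[The naive Jacobi algorithm around triangular matrices]{Bounds on the convergence radius of the naive Jacobi algorithm around triangular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive Jacobi algorithm attempts to diagonalize a complex $n\times n$ matrix by elementary triangular similarity transformations. It is known to converge on $B+L$, where $B$ is upper-triangular with simple eigenvalues, if the strictly lower-triangular matrix $L$ is small enough. We ask how small it has to be. For the row-wise pivot strategy, in exact arithmetic, we prove that $800n\kappa^2\|L\|_F\leq\mu$ suffices, where $\mu$ is the eigenvalue gap and $\kappa$ is the eigenvector condition number of $B$. No smaller exponent of $\kappa$ works for all $n$, whatever function of $n$ replaces $800n$. The pivot strategy is essential. The diagonal-wise strategy also diagonalizes $B$ in one cycle, yet it can fail to converge when $\mu=1$, $\kappa\leq100$, and $\|L\|_F\leq4n2^{-n/4}$. As an application, for a matrix $A$ with simple eigenvalues, a backward stable Schur preconditioner computed with $\log_2(\kappa(A)^2\|A\|_2/\mu(A))+O(\log n)$ bits guarantees convergence of the exact row-wise iteration.
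\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A mixed-precision eigenvalue algorithm first solves the problem roughly and then hands the result to a locally convergent iteration. The size of the convergence region of that iteration decides how rough the first phase may be. In this paper we study this size for the \emph{naive Jacobi algorithm}, which goes back to Zacharias~\cite{Zach} and was recently taken up by Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur, and Perkovi\'c~\cite{BMP}. Each step of the algorithm diagonalizes one $2\times2$ principal submatrix by two elementary triangular similarity transformations.

Quadratic convergence of such methods near diagonal matrices with simple eigenvalues is classical~\cite{Paar,Zach}, and~\cite{BMP} gives an explicit criterion for it. For a different iteration, an explicit criterion near diagonal matrices is given in~\cite{KKSZ}. Near triangular matrices, the results we know of are asymptotic. Mehl~\cite{Mehl} proved local quadratic convergence of the unitary Jacobi method for the Schur form under special pivot strategies, and showed that other strategies may converge only linearly. Bujanovi\'c, Kressner, and Schr\"oder~\cite{BKS} proved local quadratic convergence of a Newton-like refinement of the Schur form.

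The result closest to ours is~\cite[Theorem~3.9]{BMP}. Let $A=B+L$, where $B$ is upper-triangular with simple eigenvalues and $L$ is strictly lower-triangular. That theorem shows that the row-wise naive Jacobi algorithm converges if the entries of $L$ are smaller than some constant $c(B)$. It is the basis for the low-precision Schur preconditioner of~\cite{BMP}. The constant comes from a continuity argument and is not estimated. A diagonal scaling gives an explicit radius (Remark~\ref{rem:scaling}), but it is exponentially small in $n$, so the precision it requires grows at least linearly with $n$.

We ask whether this exponential smallness is real. The answer depends on the pivot strategy. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix with simple eigenvalues $\lambda_i$ we write
$$\mu(A)=\min_{i\neq j}|\lambda_i-\lambda_j|,\qquad \kappa(A)=\min\left\{\|U\|\|U^{-1}\| : U^{-1}AU \text{ is diagonal}\right\}.$$
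We obtain the following results, all for the iteration in exact arithmetic.
\begin{itemize}
\item Under the row-wise strategy, the algorithm converges whenever
$$800n\,\kappa(B)^2\|L\|_F\leq\mu(B).$$
Neither this criterion nor the accompanying error bound involves $\|B\|$.
\item The exponent $2$ is the smallest one that works for all $n$, even if $800n$ is replaced by an arbitrary function of $n$.
\item Under the diagonal-wise strategy, the algorithm can fail to converge within distance $4n2^{-n/4}$ of a triangular matrix with $\mu(B)=1$ and $\kappa(B)\leq100$. Both strategies diagonalize $B$ itself in one cycle.
\item For a matrix $A$ with simple eigenvalues, a backward stable Schur preconditioner with $\log_2(\kappa(A)^2\|A\|/\mu(A))+O(\log n)$ bits suffices for the row-wise algorithm.
\end{itemize}

The convergence proof does not need the matrix to be almost diagonal after the first cycle. We show that a row-wise cycle turns an almost upper-triangular matrix into an almost \emph{lower}-triangular one whose eigenvector matrix is close to the identity, up to a diagonal scaling. The argument can then be repeated on the transpose.

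Section~\ref{sec:agm} recalls the algorithm and collects auxiliary facts. The convergence criterion is Theorem~\ref{tm:main} in Section~\ref{sec:cvg}. The two negative results are Theorems~\ref{tm:diagwise} and~\ref{tm:exponent} in Section~\ref{sec:examples}. Section~\ref{sec:mp} treats the preconditioner, and Section~\ref{sec:conclusion} lists what remains open.

\section{Description of the algorithm}\label{sec:agm}

Let $A\in\C^{n\times n}$, $n\geq3$. The step with the pivot pair $(p,q)$, $p<q$, replaces $A$ by
$$A'=S^{-1}T^{-1}ATS,\qquad T=I+xe_pe_q^T,\quad S=I+ye_qe_p^T.$$
Set $d=a_{qq}-a_{pp}$, and let $s$ be the square root of $d^2+4a_{pq}a_{qp}$ that maximizes $|d+s|$. Ties are broken by a fixed rule depending on $d$ and $s^2$. If $s=0$, the step is skipped. Otherwise,
\begin{equation}\label{eq:xy}
x=\frac{2a_{pq}}{d+s},\qquad y=-\frac{a_{qp}}{s}.
\end{equation}
Then $a'_{pq}=a'_{qp}=0$,
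\begin{equation}\label{eq:diag}
a'_{pp}=a_{pp}-xa_{qp},\qquad a'_{qq}=a_{qq}+xa_{qp},\qquad a'_{qq}-a'_{pp}=s,
\end{equation}
and, for $i\neq p,q$,
\begin{equation}\label{eq:elements}
\begin{aligned}
a'_{iq}&=a_{iq}+xa_{ip}, &\qquad a'_{ip}&=a_{ip}+ya'_{iq},\\
a'_{pi}&=a_{pi}-xa_{qi}, & a'_{qi}&=a_{qi}-ya'_{pi}.
\end{aligned}
\end{equation}
We call the step \emph{regular} if
$$d\neq0\quad\text{and}\quad z^2\coloneqq1+4a_{pq}a_{qp}/d^2\notin(-\infty,0].$$
In that case $s=zd$, where $\operatorname{Re}z>0$. Regularity is an open condition, and a regular step depends holomorphically on $A$.

A cyclic pivot strategy repeats a fixed ordering of all $N=n(n-1)/2$ pairs. We denote the matrix after $k$ steps by $A^{(k)}$, and the Frobenius norm of the off-diagonal part of $A$ by $\off(A)$. The \emph{row-wise} and the \emph{diagonal-wise} strategy use the orderings
\begin{gather*}
(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(2,n),\ldots,(n-1,n),\\
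(1,2),(2,3),\ldots,(n-1,n),(1,3),(2,4),\ldots,(n-2,n),\ldots,(1,n),
\end{gather*}
respectively. In a row-wise cycle, the steps $(p,p+1),\ldots,(p,n)$ form \emph{stage $p$}. We use two known results.

\begin{Theorem}[{\cite[Lemma~3.4, Theorems~3.7 and~3.8]{BMP}}]\label{tm:known}
Assume that $\mu_0=\min_{i\neq j}|a_{ii}-a_{jj}|>0$, and let $\eta_k=\max_{i\neq j}|a_{ij}^{(k)}|$.
\begin{itemize}
\item[(i)] If $80(n-1)\eta_0\leq\mu_0$, then, under any cyclic strategy, $A^{(mN)}$ converges to a diagonal matrix and $\eta_{(m+1)N}\leq80(n-1)\eta_{mN}^2/\mu_0$.
\item[(ii)] If $A$ is upper-triangular, one row-wise cycle makes it diagonal.
\end{itemize}
\end{Theorem}

A real function $h$ on the indices is a \emph{level function} for $A$ if $a_{ij}\neq0$ implies $h(i)\leq h(j)$. We call $A$ \emph{acyclic} if it has an injective level function, that is, if it is triangular after a permutation of the indices.

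\begin{Lemma}\label{tm:invariance}
The algorithm has the following properties.
\begin{itemize}
\item[(i)] For a nonsingular diagonal $D$, the iterates of $D^{-1}AD$ are $D^{-1}A^{(k)}D$.
\item[(ii)] Up to diagonal similarity, regular steps commute with transposition and with relabeling of the indices.
\item[(iii)] Steps with disjoint pivot pairs commute.
\item[(iv)] A level function for $A$ is a level function for all transformations and all iterates. The principal submatrix on a level set is changed only by the steps with both pivot indices in that set.
\end{itemize}
\end{Lemma}

\begin{proof}
Parts (i) and (iii) follow from~\eqref{eq:xy}. A regular step is determined, up to a diagonal factor, by the requirement that it diagonalizes the pivot submatrix with $\operatorname{Re}(s/d)>0$. This requirement is unaffected by transposition or by exchanging $p$ and $q$, which gives (ii). For (iv), note that $y=0$ if $h(p)<h(q)$, and $x=0$ if $h(p)>h(q)$. In both cases $TS$ is block triangular with respect to the level sets, with identity diagonal blocks. If $h(p)=h(q)$, it is block diagonal.
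\end{proof}

\begin{Remark}\label{rem:scaling}
Let $A=B+L$ as in Section~\ref{sec:intro}. Set $\eta=\mu(B)/(80(n-1))$, $\gamma=\eta/\max_{i,j}|b_{ij}|<1$, and $D=\diag(\gamma,\gamma^2,\ldots,\gamma^n)$. If all entries of $L$ have modulus at most $\eta\gamma^{n-1}$, then Theorem~\ref{tm:known}(i) applies to $D^{-1}AD$. Hence, every cyclic strategy converges within this exponentially small radius.
\end{Remark}

We also need a standard perturbation estimate.

\begin{Lemma}\label{tm:pert}
Let $\Lambda=\diag(\lambda_j)$ and $\|F\|_F\leq\varphi<\mu(\Lambda)/2$. Then $\Lambda+F=(I+P)\diag(\lambda_j')(I+P)^{-1}$, where $P$ has zero diagonal,
$$|\lambda_j'-\lambda_j|\leq\varphi,\qquad\text{and}\qquad \|P\|_F\leq\frac{\varphi}{\mu(\Lambda)-2\varphi}.$$
Consequently, if $A$ has simple eigenvalues and $100\kappa(A)\|E\|_F\leq\mu(A)$, then $\mu(A+E)\geq0.98\mu(A)$ and $\kappa(A+E)\leq1.03\kappa(A)$.
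\end{Lemma}

\begin{proof}
The bound on the eigenvalues follows from the Bauer--Fike theorem and continuity. Delete the $j$th row and column of $\Lambda+F-\lambda_j'I$. The remaining matrix has smallest singular value at least $\mu(\Lambda)-2\varphi$. Thus, the eigenvector can be normalized as $e_j+Pe_j$, with $\|Pe_j\|\leq\|Fe_j\|/(\mu(\Lambda)-2\varphi)$. For the last claim, take $F=U^{-1}EU$, where $U$ attains $\kappa(A)$. Then $\|P\|_F\leq1/98$, and the condition number of $I+P$ is at most $99/97$.
\end{proof}

\section{Convergence under the row-wise strategy}\label{sec:cvg}

In Subsection~\ref{sec:one} we analyze a single cycle. In Subsection~\ref{sec:all} we iterate the result.

\subsection{One cycle}\label{sec:one}

Denote the parameters of the step $(p,q)$ by $x_{pq},y_{qp}$ and its transformations by $T_{pq},S_{qp}$. The parameters form a strictly upper-triangular matrix $X$, with rows $x_p$, and a strictly lower-triangular matrix $Y$. Let $V$ be the product of all $T_{pq}S_{qp}$ in the row-wise order. The first lemma holds for arbitrary values of the parameters. It shows that $V^{-1}$ is close to $I-X$ when $Y$ is small, even if $X$ is large.

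\begin{Lemma}\label{tm:product}
Let $D$ be a nonsingular diagonal matrix. If $\|D^{-1}\|+\|D^{-1}X\|_F\leq\alpha$, $\|YD\|_F\leq\beta$, and $\alpha\beta<1$, then
$$\|D^{-1}(V^{-1}-I+X)\|_F\leq\frac{\alpha^2\beta}{1-\alpha\beta}.$$
\end{Lemma}

\begin{proof}
The rows of $V^{-1}$ are obtained from $f_i=e_i^T$ by performing, for each pivot pair, first $f_p\leftarrow f_p-x_{pq}f_q$ and then $f_q\leftarrow f_q-y_{qp}f_p$. Let $\phi_q$ be the largest value of $\|f_q-e_q^T\|$ up to the end of stage $q-1$, and let $\phi^2=\sum_q\phi_q^2$. Right after the pair $(p,q)$ we have
$$f_p=e_p^T(I-X)\Pi_q+g_{pq},\qquad \|g_{pq}\|\leq\gamma_p\coloneqq\phi_p+\|x_p\|\phi,$$
where $\Pi_q$ is the projection onto the first $q$ coordinates. The vector $\gamma=(\gamma_p)$ satisfies $\|D^{-1}\gamma\|\leq\alpha\phi$.

At any time up to the end of stage $q-1$, there is $m<q$ such that
$$f_q-e_q^T=-\sum_{p\leq m}y_{qp}\left(e_p^T(I-X)\Pi_q+g_{pq}\right).$$
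Therefore,
$$\phi_q\leq\|e_q^TYD\|\left(\|D^{-1}(I-X)\|+\|D^{-1}\gamma\|\right)\leq\|e_q^TYD\|\,\alpha(1+\phi).$$
This gives $\phi\leq\alpha\beta/(1-\alpha\beta)$. Row $f_p$ does not change after stage $p$, so the $p$th row of $V^{-1}-I+X$ has norm at most $\gamma_p$. The claim follows from $\|D^{-1}\gamma\|\leq\alpha\phi$.
\end{proof}

For the rest of this subsection, let $A=B+L$, where $L$ is strictly lower-triangular and $B=U\Lambda U^{-1}$ is upper-triangular with simple eigenvalues. Here, $\Lambda=\diag(\lambda_i)$, $\lambda_i=b_{ii}$, and $U$ is upper-triangular with $\|U\|=1$. Let $D$ be the diagonal part of $U$, and set
\begin{equation}\label{eq:notation}
\begin{gathered}
\mu=\mu(B),\qquad \varepsilon=\|L\|_F,\qquad \xi=\off(U^{-1}),\\
\omega=\|D^{-1}\|+\xi,\qquad \theta=\omega^2\varepsilon/\mu.
\end{gathered}
\end{equation}
Note that $1\leq\|U^{-1}\|\leq\omega$. Apply one row-wise cycle to $A$ and write
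$$D^{-1}A^{(N)}D=\widehat B+R,$$
where $\widehat B$ is lower-triangular and $R$ is strictly upper-triangular. We measure the parameters of the cycle by
$$\Theta\coloneqq D^{-1}(I-X)U-I\qquad\text{and}\qquad\beta\coloneqq\|YD\|_F.$$
The matrix $\Theta$ is strictly upper-triangular. The next lemma shows that rough bounds on $\Theta$ and $\beta$ imply better ones.

\begin{Lemma}\label{tm:bootstrap}
Let $\theta\leq1/200$. Assume that all steps of the cycle are regular and
\begin{equation}\label{eq:rough}
\|\Theta\|_F\leq\frac1{20},\qquad \omega^2\beta\leq\frac1{40}.
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[(i)] $|a_{ii}^{(k)}-\lambda_i|\leq1.25\,\theta\mu$ for all $i$ and $0\leq k\leq N$.
\item[(ii)] $\|\Theta\|_F\leq5\theta$ and $\omega^2\beta\leq1.2\,\theta$.
\item[(iii)] $\|R\|_F\leq1.4\,\theta\mu\,(\xi/\omega+5\theta)$.
\item[(iv)] $\widehat B$ has a lower-triangular eigenvector matrix $M$ with $\|M-I\|_F\leq5\theta$.
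\end{itemize}
\end{Lemma}

\begin{proof}
We first bound the partial products of the transformations. Since $D^{-1}X=(D^{-1}-U^{-1})-\Theta U^{-1}$, we have
\begin{equation}\label{eq:X}
\|D^{-1}X\|_F\leq\xi+\omega\|\Theta\|_F,\qquad \|D^{-1}\|+\|D^{-1}X\|_F\leq1.05\,\omega.
\end{equation}
For an interval $J$ of indices, let $V_J$ be the row-wise product of the factors $T_{pq}S_{qp}$ with $p,q\in J$. We view it as a matrix indexed by $J$, extended by the identity when needed. Let $U_J,D_J,X_J,\Theta_J$ denote principal submatrices. On upper-triangular matrices, restriction to an interval preserves products and inverses. Hence,
$$Z_J\coloneqq D_J^{-1}V_J^{-1}U_J=I+\Theta_J+\Psi_J,\qquad \Psi_J=D_J^{-1}(V_J^{-1}-I+X_J)U_J.$$
Lemma~\ref{tm:product}, applied on $J$ with $\alpha=1.05\,\omega$, gives
\begin{equation}\label{eq:Psi}
\|\Psi_J\|_F\leq1.14\,\omega^2\beta<0.03.
\end{equation}
Thus, $\|Z_J\|\leq1.1$ and $\|Z_J^{-1}\|\leq1.1$. From $V_JD_J=U_JZ_J^{-1}$ we get
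\begin{equation}\label{eq:VJ}
\|V_JD_J\|\leq1.1,\qquad \|D_J^{-1}V_J^{-1}\|\leq1.1\,\omega.
\end{equation}

Next, we follow the lower triangle. For $p<i$, consider row $i$ just before the step $(p,i)$. Let $c_{ip}$ be its entry in column $p$, and let $\sigma_{ip}$ be its part in the columns $p+1,\ldots,i-1$. Let $r_{pi}$ be the part of row $p$ in the columns $p+1,\ldots,i-1$ just after that step. Row vectors are padded with zeros to length $n$. The entry $(p,j)$ is annihilated at the step $(p,j)$, and each later step $(p,q)$ subtracts $x_{pq}(\sigma_{qp})_j$ from it. Therefore,
\begin{equation}\label{eq:r}
r_{pi}=-\sum_{p<q\leq i}x_{pq}\sigma_{qp}.
\end{equation}

Fix $i$. During stage $p<i$, the part of row $i$ in the columns $p,\ldots,i-1$ is first multiplied from the right by $G_p=\prod_{q=p+1}^{i-1}T_{pq}S_{qp}$. The step $(p,i)$ then replaces $\sigma_{ip}$ by $\sigma_{ip}-y_{ip}r_{pi}$, and the rest of the stage leaves this vector unchanged. Set
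$$\delta_{i1}=e_i^TL,\qquad \delta_{i,p+1}=-y_{ip}r_{pi},$$
so that $\delta_{im}$ is supported in $[m,i-1]$. By induction on $p$, the entry $c_{ip}$ and the vector $\sigma_{ip}$ form the part, in the columns $p,\ldots,i-1$, of
$$\sum_{m\leq p}\delta_{im}G_m\cdots G_p=\sum_{m\leq p}\left(\delta_{im}V_{[m,i-1]}D\right)\left(D^{-1}V_{[p+1,i-1]}^{-1}\right).$$
In particular, the $i$th row of the strictly lower-triangular matrix $C=(c_{ip})$ is $\sum_{m<i}\delta_{im}V_{[m,i-1]}$. Put $\rho_i=\sum_{m<i}\|\delta_{im}\|$ and $\rho^2=\sum_i\rho_i^2$. Relations~\eqref{eq:VJ} and~\eqref{eq:r} give
\begin{equation}\label{eq:three}
\|CD\|_F\leq1.1\rho,\qquad \|\sigma_{ip}\|\leq1.21\,\omega\rho_i,\qquad \|r_{pi}\|\leq1.21\,\omega\rho\|x_p\|.
\end{equation}
Inserting the last bound into the definition of $\rho_i$, and using the Cauchy--Schwarz inequality, we obtain
$$\rho_i\leq\|e_i^TL\|+1.21\,\omega\rho\,\|e_i^TYD\|\,\|D^{-1}X\|_F.$$
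By~\eqref{eq:X}, $\rho\leq\varepsilon+1.28\,\omega^2\beta\rho$. Then~\eqref{eq:rough} yields $\rho\leq1.04\,\varepsilon$ and $\|CD\|_F\leq1.15\,\varepsilon$.

By~\eqref{eq:diag}, the total change of any diagonal entry is at most
$$\sum_{p<q}|x_{pq}c_{qp}|\leq\|D^{-1}X\|_F\|CD\|_F\leq1.25\,\omega\varepsilon\leq1.25\,\theta\mu,$$
which is (i). Hence, $|s|\geq0.98\mu$ at every step. Since $y_{qp}=-c_{qp}/s$, we get $\omega^2\beta\leq1.2\,\theta$.

We now turn to the upper triangle. At the end of stage $p$, the part of row $p$ to the right of the diagonal is $r_{pn}$. The later stages multiply it by $V_{[p+1,n]}$. Thus, \eqref{eq:VJ} and~\eqref{eq:three} imply
\begin{equation}\label{eq:R}
\|R\|_F\leq1.4\,\omega\varepsilon\|D^{-1}X\|_F\leq1.5\,\theta\mu.
\end{equation}
Write $Z$ and $\Psi$ for $Z_J$ and $\Psi_J$ with $J=[1,n]$. Then
$$\widehat B=Z(\Lambda+F)Z^{-1},\qquad F=U^{-1}LU-Z^{-1}RZ,\qquad \|F\|_F\leq3\theta\mu.$$
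By Lemma~\ref{tm:pert}, $\widehat B$ has an eigenvector matrix $M=Z(I+P)$ with $\|P\|_F\leq3.1\,\theta$, whose $j$th column belongs to an eigenvalue within $3\theta\mu$ of $\lambda_j$. By (i), this eigenvalue is the $j$th diagonal entry of $\widehat B$. Since $\widehat B$ is lower-triangular, so is $M$. On the other hand, using~\eqref{eq:Psi},
$$M-I=\Theta+(\Psi+ZP),\qquad \|\Psi+ZP\|_F\leq1.4\,\theta+3.5\,\theta\leq5\theta.$$
Therefore, $-\Theta$ is the strictly upper-triangular part of $\Psi+ZP$, and $M-I$ is its lower-triangular part. This proves (ii) and (iv). Part (iii) follows from~\eqref{eq:R}, \eqref{eq:X}, and (ii).
\end{proof}

The additional assumptions of Lemma~\ref{tm:bootstrap} can now be removed.

\begin{Proposition}\label{prop:cycle}
If $\theta\leq1/200$, then all steps of the cycle are regular and statements (i)--(iv) of Lemma~\ref{tm:bootstrap} hold.
\end{Proposition}

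\begin{proof}
Let $\mathcal T$ be the set of all $t\in[0,1]$ for which the cycle on $B+tL$ is regular and satisfies~\eqref{eq:rough}. For $t=0$, all steps are regular and $Y=0$. Theorem~\ref{tm:known}(ii) gives $V=UD^{-1}$, and Lemma~\ref{tm:product} gives $V^{-1}=I-X$. Hence, $\Theta=0$ and $0\in\mathcal T$.

By Lemma~\ref{tm:bootstrap}(ii), the inequalities~\eqref{eq:rough} are strict on $\mathcal T$, so $\mathcal T$ is open in $[0,1]$. By Lemma~\ref{tm:bootstrap}(i), for $t\in\mathcal T$ the numbers $d$ and $s$ of the step $(p,q)$ are within $\mu/80$ of $\lambda_q-\lambda_p$. Thus, $|d|\geq\mu/2$ and $|z-1|\leq1/20$. These inequalities imply regularity, and they pass, one step after another, to any limit point of $\mathcal T$. So does~\eqref{eq:rough}. Hence, $\mathcal T$ is also closed, and $\mathcal T=[0,1]$.
\end{proof}

\subsection{The convergence criterion}\label{sec:all}

The matrix $\widehat B^T+R^T$ has the same form as $B+L$, and its parameter $\xi$ is small. By Lemma~\ref{tm:bootstrap}(iii), this makes $\theta$ decrease in all later cycles.

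\begin{Theorem}\label{tm:main}
Let $A=B+L\in\C^{n\times n}$, $n\geq3$, where $B$ is upper-triangular with simple eigenvalues and $L$ is strictly lower-triangular. Assume that
\begin{equation}\label{eq:criterion}
\vartheta\coloneqq\frac{800n\,\kappa(B)^2\|L\|_F}{\mu(B)}\leq1.
\end{equation}
Then, under the row-wise strategy, all steps are regular and $A^{(k)}$ converges to a diagonal matrix $\diag(\lambda_i^*)$. The convergence is asymptotically quadratic per cycle, and
\begin{equation}\label{eq:error}
|a_{ii}^{(mN)}-\lambda_i^*|\leq\frac{\mu(B)}{100}\,\vartheta^{2^m},\qquad 1\leq i\leq n,\quad m\geq1.
\end{equation}
\end{Theorem}

\begin{proof}
We define matrices $A_m=B_m+L_m$ and eigenvector matrices $U_m$ of $B_m$, and attach the index $m$ to the quantities from Subsection~\ref{sec:one}. Let $A_0=A$, and choose $U_0$ upper-triangular with $\|U_0\|=1$ and $\|U_0^{-1}\|=\kappa(B)$. Then
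$$\omega_0\leq\sqrt2\,\|U_0^{-1}\|_F\leq\sqrt{2n}\,\kappa(B),\qquad\text{so}\qquad\theta_0\leq1/400.$$
If $\theta_m\leq1/200$, we apply Proposition~\ref{prop:cycle} to $A_m$ and set
$$B_{m+1}=\widehat B_m^T,\qquad L_{m+1}=R_m^T,\qquad U_{m+1}=M_m^{-T}/\|M_m^{-1}\|.$$
Since $\|M_m-I\|_F\leq5\theta_m\leq1/40$, we have $\xi_{m+1}\leq5.2\,\theta_m$ and $\omega_{m+1}\leq1.1$. Moreover, $|\mu_{m+1}-\mu_m|\leq2.5\,\theta_m\mu_m$. Therefore,
$$\theta_{m+1}\leq1.8\,\theta_m\left(\xi_m/\omega_m+5\theta_m\right).$$
For $m=0$, this gives $\theta_1\leq2\theta_0\leq1/200$. For $m\geq1$, it gives inductively
$$\theta_{m+1}\leq1.8\,\theta_m(5.2\,\theta_{m-1}+5\theta_m)\leq\theta_m/10.$$
Hence, the construction never stops, $\sum_{m\geq1}\theta_m\leq1/180$, and $\mu_m$ stays between $0.97\mu(B)$ and $1.03\mu(B)$. By Lemma~\ref{tm:bootstrap}(i), the diagonal entries of $A_m$ converge to distinct limits $\lambda_i^*$, and for $m\geq1$ they are within $\mu(B)/100$ of these limits. Since $U_m\to I$ and $L_m\to0$, we get $A_m\to\diag(\lambda_i^*)$.

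By Lemma~\ref{tm:invariance}(i) and (ii), all steps on $A$ are regular, and $A^{(mN)}$ is diagonally similar to $A_m$ for even $m$ and to $A_m^T$ for odd $m$. For a large even $m$, Theorem~\ref{tm:known}(i) applies to $A_m$. The iterates of $A^{(mN)}$ differ from those of $A_m$ by a fixed diagonal similarity, so they also converge quadratically. The iterates inside the cycles have the same limit, because every step is continuous at $\diag(\lambda_i^*)$ and fixes it.

It remains to prove~\eqref{eq:error}. We may assume that $L\neq0$. The above applies to $A(t)=B+tL$ for all complex $t$ with $|t|\leq1/\vartheta$. The entries of $A^{(mN)}(t)$ are holomorphic in this disk, and so are the uniform limits $\lambda_i^*(t)$. Theorem~\ref{tm:known}(ii) gives $\off(A^{(N)}(t))=O(|t|)$ as $t\to0$. Theorem~\ref{tm:known}(i) then gives $\off(A^{(mN)}(t))=O(|t|^{2^{m-1}})$. If the matrix $F$ in Lemma~\ref{tm:pert} has zero diagonal, then $\lambda_j'-\lambda_j=e_j^TFPe_j=O(\|F\|_F^2)$. Thus, $a_{ii}^{(mN)}(t)-\lambda_i^*(t)$ vanishes at $t=0$ to order at least $2^m$. Its modulus is at most $\mu(B)/100$ in the disk. The Schwarz lemma, used at $t=1$, gives~\eqref{eq:error}.
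\end{proof}

Criterion~\eqref{eq:criterion} can be checked without knowing the eigenvalues of $A$. Indeed, $\mu(B)$ is read from the diagonal, and any eigenvector matrix of $B$, computed by back substitution, bounds $\kappa(B)$ from above. By Lemma~\ref{tm:invariance}(iii), the column-wise strategy produces the same matrices $A^{(mN)}$, so the theorem holds for it as well.

\section{Examples without convergence}\label{sec:examples}

We say that the algorithm \emph{fails} on $A$ if $\inf_m\off(A^{(mN)})>0$. In~\cite[Section~4]{BMP} there is a $4\times4$ matrix on which it fails because every nontrivial step is skipped. We use a different mechanism: a $3\times3$ submatrix on which all steps are regular and the iteration still does not converge. We then show how a very small lower triangle can lead the algorithm to such a submatrix.

\subsection{$3\times3$ matrices}

Here we call $w_{ij}=c_{ij}c_{ji}$, $i\neq j$, the \emph{weights} of a $3\times3$ matrix $C$. Consider a regular step on $\{h,l\}$ that follows a step on $\{l,o\}$, so that $c_{lo}=c_{ol}=0$. It preserves $c_{hh}+c_{ll}$ and multiplies $c_{hh}-c_{ll}$ by $z$. By~\eqref{eq:xy}, $xy=(z^{-1}-1)/2$, and~\eqref{eq:elements} gives
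\begin{equation}\label{eq:weights}
w'_{hl}=0,\qquad w'_{ho}=\frac{1+z^{-1}}2\,w_{ho},\qquad w'_{lo}=\frac{1-z^{-1}}2\,w_{ho}.
\end{equation}
This recurrence can be periodic. For example, a row-wise cycle on
$$\begin{bmatrix}3&1&1\\12&-1&0\\-8&0&0\end{bmatrix}$$
has $z=2,\frac15,\frac15$. It takes the diagonal through $(5,-3,0)$ and $(3,-3,2)$ back to $(3,-1,0)$, and it restores the weights. For our purposes we need an example whose diagonal entries are its eigenvalues.

\begin{Lemma}\label{tm:core}
There is $t_*\in(0,1)$ with the following property. Let $C$ be a real $3\times3$ matrix with eigenvalues $\lambda-g,\lambda,\lambda+g$, where $g>0$. Take a cyclic strategy whose first pivot submatrix has the diagonal entries $\lambda\pm g$ and the weight $t_*g^2$. Then all steps are regular and $\inf_k\off(C^{(k)})>0$.
\end{Lemma}

\begin{proof}
We may take $\lambda=0$ and $g=1$. Name the indices $-,0,+$ after the initial diagonal entries $-1,0,1$, and let the first pivot have an arbitrary weight $t>0$. The first step produces the diagonal entries $-\sqrt{1+t},0,\sqrt{1+t}$. Since the characteristic polynomial is $\zeta^3-\zeta$, the new weights are $w_{0-}=w_{0+}=-t/2$. Replacing $C$ by $-C$ if necessary, we may assume that the next pivot pair is $\{0,-\}$. From then on, the diagonal entries and the weights depend only on $t$.

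By induction using~\eqref{eq:weights}, as long as the steps are regular,
$$c_{--}<c_{00}<c_{++},\qquad w_{-+}\geq0,\qquad w_{0-}\leq0,\qquad w_{0+}\leq0,$$
and only the weight of the last pivot pair is zero. Indeed, a step on $\{-,+\}$ has $z>1$, and a regular step on $\{0,\pm\}$ has $0<z<1$. Thus, a first irregular step must be a step on $\{0,\pm\}$ with $z^2\leq0$.

Let $\mathcal T$ be the set of all $t>0$ for which all steps are regular and $\inf_{k\geq1}\max_{i\neq j}|w_{ij}^{(k)}|=0$. Suppose that the weights are sufficiently small after $k\geq1$ regular steps. The iterate is diagonally similar to a matrix whose off-diagonal entries have moduli $|w_{ij}|^{1/2}$ and whose eigenvalues are $-1,0,1$. Every ordering of three pairs is row-wise after relabeling, so Theorem~\ref{tm:main} shows that $t\in\mathcal T$. Hence, $\mathcal T$ is open and contains all small $t$. It contains no $t\geq1$, because the second step has $z^2=(1-t)/(1+t)$. Let $t_*$ be the smallest positive number outside $\mathcal T$.

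Suppose that some step is irregular for $t=t_*$, and take the first such step. As $t\uparrow t_*$, this step has $z\downarrow0$, while $w_{ho}$ has a nonzero limit. After it, the diagonal entries are bounded, $w_{-+}=\Omega\to+\infty$, and the other nonzero weight is asymptotic to $-\Omega$. If the next pivot has the negative weight, then that step is irregular for $t$ close to $t_*$. Otherwise, the next step acts on $\{-,+\}$ with $z\to\infty$. It gives $c_{\pm\pm}\sim\pm\sqrt\Omega$ and $w_{0\pm}\sim-\Omega/2$, so the step after it has $z^2\to-1$. Both cases contradict $(0,t_*)\subset\mathcal T$.

Therefore, all steps are regular for $t=t_*$, and $t_*<1$. Since $t_*\notin\mathcal T$ and $\off^2(C^{(k)})\geq2\max|w_{ij}^{(k)}|$, the claim follows.
\end{proof}

The next lemma uses one entry $G$, created by the algorithm, to produce this submatrix. The larger $G$ is, the smaller is the perturbation that it needs. The graph of a matrix has an edge $i\to j$ for each nonzero off-diagonal entry $(i,j)$.

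\begin{Lemma}\label{tm:border}
Let $A_0$ be a real acyclic matrix of order $n-1$ with distinct diagonal entries $\lambda_1,\ldots,\lambda_{n-1}$. For some $i\neq j$, let $A_0u=\lambda_iu$ and $w^TA_0=\lambda_jw^T$, with $u_i=w_j=1$. For real $\alpha,\beta,\nu$, set
$$A=\begin{bmatrix}A_0&\alpha u\\ \beta w^T&\nu\end{bmatrix}.$$
Take a cyclic strategy that begins with a sequence of pairs not containing $n$, and let these steps transform $A_0$ into $A_0'$. Assume that $G=(A_0')_{ji}\neq0$ and that the edge $j\to i$ is the only path from $j$ to $i$ in the graph of $A_0'$. Set $\tau=\alpha\beta G/(\lambda_i-\lambda_j)^3$. The algorithm fails on $A$ in each of the following cases.
\begin{itemize}
\item[(a)] The next pivot pair inside $\{i,j,n\}$ is $(j,n)$, $\nu=2\lambda_i-\lambda_j$, and $\tau=t_*$.
\item[(b)] The next pivot pair inside $\{i,j,n\}$ is $(i,n)$, $\nu=2\lambda_j-\lambda_i$, and $\tau=-t_*$.
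\end{itemize}
\end{Lemma}

\begin{proof}
Let $A_0'=V^{-1}A_0V$. The initial steps replace $u$ and $w^T$ by the eigenvectors $u'=V^{-1}u$ and $w'^T=w^TV$ of $A_0'$. By Lemma~\ref{tm:invariance}(iv), the matrices $A_0$, $A_0'$, and $V$ are triangular in the same ordering of the indices, and $V$ has unit diagonal. Hence, $u_i'=w_j'=1$.

Back substitution shows that $u_c'\neq0$ only if $c=i$ or $A_0'$ has a path from $c$ to $i$. Likewise, $w_c'\neq0$ only if $c=j$ or $A_0'$ has a path from $j$ to $c$. By the assumption on the paths, $u_j'=-w_i'=G/(\lambda_i-\lambda_j)$, and $\{j,i,n\}$ is a strongly connected component of the graph of the current iterate. It is therefore a level set of a level function. By Lemma~\ref{tm:invariance}(iv), the submatrix
$$C=\begin{bmatrix}\lambda_j&G&\alpha u_j'\\0&\lambda_i&\alpha\\ \beta&\beta w_i'&\nu\end{bmatrix}$$
evolves from then on under the induced cyclic strategy, independently of all other entries. Diagonalizing the leading $2\times2$ block of $C$ makes $C$ acyclic, which shows that its eigenvalues are $\lambda_j,\lambda_i,\nu$. The pairs $(j,n)$ and $(i,n)$ have the weights $\tau(\lambda_i-\lambda_j)^2$ and $-\tau(\lambda_i-\lambda_j)^2$, respectively. In both cases Lemma~\ref{tm:core} applies.
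\end{proof}

\subsection{The diagonal-wise strategy}

On an upper-triangular matrix with simple eigenvalues, a step changes only the pivot entry and entries farther from the diagonal. Hence, the diagonal-wise strategy diagonalizes such a matrix in one cycle, just as the row-wise strategy does. However, its parameters can be exponentially large even when the eigenvectors are well conditioned.

\begin{Theorem}\label{tm:diagwise}
For every $n\geq4$ there are real $n\times n$ matrices $B$ and $L$, upper-triangular and strictly lower-triangular, respectively, such that
$$\mu(B)=1,\qquad\kappa(B)\leq100,\qquad\|B\|\leq100n,\qquad\|L\|_F\leq4n2^{-n/4},$$
and the algorithm fails on $B+L$ under the diagonal-wise strategy.
\end{Theorem}

\begin{proof}
By Bertrand's postulate, there is a prime $r$ with $n/4<r\leq n/2$. Define the numbers $c_l$ by the identity of formal power series
$$e^{2\zeta}=\prod_{l\geq1}(1-c_l\zeta^l)^{-1}.$$
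They are known as the Witt coordinates of $e^{2\zeta}$. Taking logarithms and comparing the coefficients of $\zeta$ and $\zeta^r$, we get $c_1=2$ and $c_r=-2^r/r$.

Let $E$ be the matrix of order $r+1$ with ones on the first superdiagonal and zeros elsewhere. Set $U=e^{2E}$ and $A_0=U\Lambda U^{-1}$, where $\Lambda=\diag(\lambda_p)$ has distinct real entries. Then
$$U=\prod_{l=1}^r(I-c_lE^l)^{-1}=\prod_{l=1}^r\ \prod_{p=1}^{r+1-l}\left(I+c_le_pe_{p+l}^T\right),$$
with the factors in the diagonal-wise order. We claim that the algorithm on $A_0$ removes these factors one at a time. Suppose that the current iterate is $W\Lambda W^{-1}$, where $W$ is the product of the factors from $(p,p+l)$ onward. The first $l-1$ superdiagonals of $W$ vanish, and its entry $(p,p+l)$ is $c_l$. Thus, the pivot entry is $c_l(\lambda_{p+l}-\lambda_p)$, which gives $x=c_l$ and $y=0$, as claimed. After all steps except $(1,r+1)$, the iterate is
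$$A_0'=\Lambda+c_r(\lambda_{r+1}-\lambda_1)e_1e_{r+1}^T.$$

Border $A_0$ as in Lemma~\ref{tm:border}, with
$$j=1,\quad i=r+1,\quad\lambda_j=0,\quad\lambda_i=-1,\quad\nu=1,\quad\alpha=1,\quad\beta=t_*r2^{-r}.$$
Here, $u=Ue_{r+1}$, $w^T=e_1^TU^{-1}$, $G=2^r/r$, and $\tau=-t_*$. Place the bordered matrix on the indices $1,\ldots,r+1,2r$ of an $n\times n$ matrix $B+L$ that is otherwise diagonal. Let the $n-3$ diagonal entries not yet specified be $2,\ldots,n-2$. Steps involving the additional indices do nothing. The first pair that joins $2r$ to an index of $A_0$ is $(r+1,2r)$. It comes before $(1,r+1)$ and after all other pairs of $A_0$. By Lemma~\ref{tm:border}(b), the algorithm fails.

An eigenvector matrix of $B$ is $(U\oplus I)(I+\frac12e_{r+1}e_{2r}^T)$. Its condition number is at most $1.7e^4<100$, which also gives $\|B\|\leq100n$. Finally, $\|L\|_F=\beta\|w\|\leq e^2r2^{-r}\leq4n2^{-n/4}$.
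\end{proof}

For $n\geq160$ these matrices satisfy~\eqref{eq:criterion}. Thus, the row-wise strategy converges on the very matrices on which the diagonal-wise strategy fails.

\subsection{The exponent of the condition number}

By Lemma~\ref{tm:pert}, the eigenvalues of $B+L$ stay separated as long as $\|L\|_F$ is small compared with $\mu(B)/\kappa(B)$. One might expect the second factor $\kappa(B)$ in~\eqref{eq:criterion} to be an artifact of the proof. It is not.

\begin{Theorem}\label{tm:exponent}
For every $\gamma\in[0,2)$ there is an order $n$ with the following property. There are real $n\times n$ matrices $B+L$, with $B$ upper-triangular with simple eigenvalues and $L$ strictly lower-triangular, on which the algorithm fails under the row-wise strategy and for which $\kappa(B)^\gamma\|L\|_F/\mu(B)$ is arbitrarily small.
\end{Theorem}

\begin{proof}
Fix $m\geq6$ with $7/(m+2)<2-\gamma$, and let $n=4m$. Name the indices $1,\ldots,n-1$, in increasing order,
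$$p_1,\ldots,p_m,\quad q_1,i_1,k_1,\quad\ldots,\quad q_{m-1},i_{m-1},k_{m-1},\quad q_m,i_m.$$
We define a matrix $A_0$ with diagonal entries $\lambda_c=c$ that depends on two parameters $K,\varepsilon>0$. On the set $\mathcal H$ of all indices $i_l$ and $k_l$, it equals $H=U\diag(c)_{c\in\mathcal H}\,U^{-1}$, where
$$U=(I+E_1)(I+KE_2),\qquad E_1=\sum_{l<m}e_{k_l}e_{i_{l+1}}^T,\qquad E_2=\sum_{l<m}e_{i_l}e_{k_l}^T.$$
Its only other nonzero off-diagonal entries are $K$ at the positions $(p_l,q_l)$, and $\varepsilon$ at the positions $(q_{l+1},p_l)$ and $(q_1,i_1)$. Then $A_0$ is acyclic, with levels increasing along
\begin{equation}\label{eq:levels}
p_m,q_m,\ldots,p_1,q_1,\ i_1,k_1,\ldots,k_{m-1},i_m.
\end{equation}
Since $E_1^2=E_2^2=0$, for any function $f$ on $\mathcal H$ and $l<m$ we have
\begin{equation}\label{eq:fH}
e_{i_l}^Tf(H)=f(i_l)e_{i_l}^T+K\bigl(f(k_l)-f(i_l)\bigr)(e_{k_l}-e_{i_{l+1}})^T.
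\end{equation}
Let $A_0'=V^{-1}A_0V$ be the result of one row-wise cycle on $A_0$. We will show that its last column has a nonzero off-diagonal entry.

First, we compute the stages $p_1,\ldots,p_m$. They do not change $H$. Set
$$x_l=\frac K{q_l-p_l},\qquad y_1=0,\qquad y_{l+1}=\frac\varepsilon{p_l-q_{l+1}},\qquad g_1=1.$$
We claim that the only nonzero parameters of stage $p_l$ are $x=x_l$ at $(p_l,q_l)$, $y=y_{l+1}$ at $(p_l,q_{l+1})$ if $l<m$, and parameters $x$ at the pairs $(p_l,c)$, $c\in\mathcal H$, which form the row vector
\begin{equation}\label{eq:v}
v_l^T=x_lg_le_{i_l}^T\left(y_lI-\varepsilon(H-p_lI)^{-1}\right).
\end{equation}
Here, $g_{l+1}$ denotes the entry of $v_l$ at $i_{l+1}$. By~\eqref{eq:fH}, for $l<m$ the vector $v_l$ is supported in $\{i_l,k_l,i_{l+1}\}$, and
$$g_{l+1}=\varepsilon Kx_lg_l\left(\frac1{k_l-p_l}-\frac1{i_l-p_l}\right)\neq0.$$

To prove the claim, we show by induction that, right after the step $(p_l,q_l)$, the part of row $p_l$ to the right of the diagonal is $v_l^T(H-p_lI)$, and the rows $p_{l'},q_{l'}$ with $l'>l$ are unchanged. For $l=1$ that part is $-x_1\varepsilon e_{i_1}^T$, as required. Assume the statement for $l$. The steps $(p_l,c)$, $c\in\mathcal H$, perform forward substitution with $H-p_lI$, so their parameters form $v_l$. For $l<m$, the step $(p_l,q_{l+1})$ has $x=0$ and $y=y_{l+1}$. At that moment the remaining part of row $p_l$ is $g_{l+1}e_{i_{l+1}}^T(H-p_lI)$. The step subtracts $y_{l+1}$ times row $p_l$ from row $q_{l+1}$ and puts $Ky_{l+1}$ at the position $(p_{l+1},p_l)$. The step $(p_l,i_{l+1})$ then adds $g_{l+1}$ times column $p_l$ to column $i_{l+1}$. Hence, at the end of the stage, the parts of the rows $q_{l+1}$ and $p_{l+1}$ to the right of the diagonal are
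$$-y_{l+1}g_{l+1}e_{i_{l+1}}^T(H-p_lI)\qquad\text{and}\qquad Ke_{q_{l+1}}^T+Ky_{l+1}g_{l+1}e_{i_{l+1}}^T.$$
The next nontrivial step is $(p_{l+1},q_{l+1})$. It turns the latter into
$$x_{l+1}y_{l+1}g_{l+1}e_{i_{l+1}}^T\bigl(H-p_{l+1}I+(q_{l+1}-p_l)I\bigr)=v_{l+1}^T(H-p_{l+1}I),$$
which completes the induction.

Let $i=i_m=n-1$. The vector $u=e_{i_m}+e_{k_{m-1}}$ is an eigenvector of $A_0$ for $\lambda_i$. Suppose that column $i$ of $A_0'$ has no nonzero off-diagonal entry. Then $V^{-1}u=e_i$. We compute $V^{-1}u$ by applying the row operations of the cycle to $u$. The component $p_l$ does not change after stage $p_l$. The last operation on the component $p_{m-1}$ subtracts $g_m$ and must give zero. Thus, this component equals $g_m$ at the step $(p_{m-1},q_m)$, which makes the component $q_m$ equal to $-y_mg_m$. Stage $p_m$ then gives
$$(V^{-1}u)_{p_m}=x_my_mg_m-v_m^Tu=\frac{\varepsilon x_mg_m}{i_m-p_m}\neq0,$$
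a contradiction.

Let $j\neq i$ be the last index in~\eqref{eq:levels} with $G=(A_0')_{ji}\neq0$. Then the edge $j\to i$ is the only path from $j$ to $i$. By Lemma~\ref{tm:invariance}(iv) and Theorem~\ref{tm:known}(ii), the submatrix of $A_0'$ on $\mathcal H$ is diagonal, so $j\notin\mathcal H$. To find the size of $G$, observe that $A_0=\Pi A_0|_{K=\varepsilon=1}\Pi^{-1}$, where $\Pi=\diag(\pi_c)$ and
$$\pi_{i_l}=K^{m-l},\qquad\pi_{k_l}=K^{m-l-1},\qquad\pi_{q_l}=\varepsilon^lK^{m+l-2},\qquad\pi_{p_l}=K\pi_{q_l}.$$
By Lemma~\ref{tm:invariance}(i), neither $j$ nor the nonzero number $G/\pi_j$ depends on $K$ and $\varepsilon$. Now take
$$\varepsilon=K^{-2+7/(m+2)},\qquad K\to\infty.$$
Then $\varepsilon K\to0$ and $\pi_j\geq\pi_{q_m}=K/\varepsilon^2$.

Border $A_0$ as in Lemma~\ref{tm:border}, with $\nu=2i-j\geq n$, $\alpha=\varepsilon$, and $\beta$ chosen so that $\tau=t_*$. Then $\beta=O(\varepsilon/K)$. Write the bordered matrix as $B+L$. By Lemma~\ref{tm:invariance}(iii), a row-wise cycle gives the same result if the pairs $(1,n),\ldots,(n-1,n)$ are moved to its end. Since $j<i$, Lemma~\ref{tm:border}(a) shows that the algorithm fails on $B+L$.

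Finally, let $B_0$ be obtained from $A_0$ by deleting the entries $\varepsilon$. Up to a permutation, it is the direct sum of $H$ and $m$ triangular $2\times2$ matrices. Dividing the columns $k_l$ and $q_l$ of its unit triangular eigenvector matrix by $K$, we obtain a matrix with norm $O(1)$ and inverse $O(K)$. Thus, $\kappa(B_0)=O(K)$. The matrices $A_0$ and $B$ are within $O(\varepsilon)$ of $B_0$ and $B_0\oplus[\nu]$, respectively. By Lemma~\ref{tm:pert}, $\kappa(A_0)$ and $\kappa(B)$ are $O(K)$. Since $A_0$ is acyclic, $w^T$ is the $j$th row of its spectral projector for $\lambda_j$, so $\|w\|\leq\kappa(A_0)$. Therefore, $\|L\|_F=O(\varepsilon)$, $\mu(B)=1$, and
$$\kappa(B)^\gamma\|L\|_F/\mu(B)=O\bigl(K^{\gamma-2+7/(m+2)}\bigr)\to0.$$
\end{proof}

\section{Mixed-precision preconditioning}\label{sec:mp}

The unitary preconditioner of~\cite[Algorithm~2]{BMP} computes approximate Schur vectors $\widetilde V$ of $A$ at a low precision $\mathbf{u_l}$ and passes $\widetilde A=\widetilde V^{-1}A\widetilde V$ to the naive Jacobi algorithm. We assume that the low-precision computation is backward stable, in the sense that there are a unitary $Q$ and a matrix $E$ such that
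\begin{equation}\label{eq:stable}
Q^*(A+E)Q\text{ is upper-triangular},\quad\|E\|_F\leq\delta\|A\|,\quad\|\widetilde V-Q\|_F\leq\delta,
\end{equation}
where $\delta$ is $\mathbf{u_l}$ times a polynomial in $n$. This is the usual error model for the QR algorithm~\cite[Section~7.5]{GVL}. The similarity transformation and the iteration are taken to be exact.

\begin{Proposition}\label{prop:mp}
Let $A\in\C^{n\times n}$, $n\geq3$, have simple eigenvalues. Assume~\eqref{eq:stable} and
$$\vartheta_A\coloneqq\frac{3600n\,\kappa(A)^2\|A\|}{\mu(A)}\,\delta\leq1.$$
Then the row-wise algorithm converges on $\widetilde A$. After $m\geq1$ cycles, the diagonal entries approximate the eigenvalues of $A$ with error at most $\mu(A)\vartheta_A^{2^m}/90$.
\end{Proposition}

\begin{proof}
Since $\mu(A)\leq2\|A\|$, we have $\delta\leq1/3$. Write $\widetilde V=Q(I+F)$ and $A_Q=Q^*AQ$. Then
$$\|\widetilde A-A_Q\|_F=\|(I+F)^{-1}(A_QF-FA_Q)\|_F\leq3\delta\|A\|.$$
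Split $\widetilde A=B+L$ into its upper-triangular and strictly lower-triangular parts. The strictly lower-triangular part of $A_Q$ has Frobenius norm at most $\delta\|A\|$. Hence, both $\|L\|_F$ and $\|B-A_Q\|_F$ are at most $4\delta\|A\|$. Lemma~\ref{tm:pert} gives $\kappa(B)\leq1.03\kappa(A)$ and $0.98\mu(A)\leq\mu(B)\leq1.02\mu(A)$. Therefore, \eqref{eq:criterion} holds with $\vartheta\leq\vartheta_A$, and Theorem~\ref{tm:main} applies.
\end{proof}

Thus, it suffices to compute the preconditioner with
$$\log_2\frac{\|A\|}{\mu(A)}+2\log_2\kappa(A)+O(\log n)$$
bits. This number is logarithmic for randomly perturbed inputs. Let $A=A_0+\sigma G$, where $\|A_0\|\leq1$, $0<\sigma<1/2$, and $G$ has independent centered complex Gaussian entries of variance $1/n$. By~\cite[Theorem~1.4]{BGKS}, with probability $1-O(1/n)$ we have $\kappa(A)\leq n^2/\sigma$, $\mu(A)\geq\sigma^4/n^5$, and $\|G\|\leq4$. On that event, $O(\log(n/\sigma))$ bits suffice.

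For the diagonal-wise strategy, no such guarantee can follow from~\eqref{eq:stable}. The matrices $B+L$ from Theorem~\ref{tm:diagwise} satisfy~\eqref{eq:stable} with $\widetilde V=Q=I$ and $\delta=4n2^{-n/4}$, while $\kappa(A)^2\|A\|/\mu(A)=O(n)$ by Lemma~\ref{tm:pert}.

\section{Conclusion}\label{sec:conclusion}

Around an upper-triangular matrix with simple eigenvalues, the row-wise naive Jacobi algorithm tolerates a lower triangle of Frobenius norm $\mu/(800n\kappa^2)$, and no smaller exponent of $\kappa$ works for all $n$. This justifies a low-precision Schur preconditioner. Termination in one cycle on triangular matrices does not by itself give such a radius, since the diagonal-wise strategy has that property and its radius can be exponentially small.

We have not optimized the factor $800n$, and we have not analyzed the rounding errors of the iteration itself. It also remains open which other cyclic strategies have a polynomial radius.

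\end{document}
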